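# Gradual Release for Locally Differentially Private Histogram Estimation and the Optimal Error under Dropout Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-knowledge proofs can force the clients of a locally differentially private (LDP) protocol to randomize correctly, but a client who sees its report can still withhold it. For $n$ clients, $k$ categories, $m$ corruptions and $\epsilon\le1$, Sun, Imola, and He showed that four standard histogram mechanisms have expected $\ell_1$ error $\Theta(k\sqrt n/\epsilon+m\sqrt k/\epsilon)$ under this selective dropout. We reduce the error with the same cryptographic tools by generating and releasing each report over $r$ rounds. Our protocol has error
$$O\Big(\frac{k\sqrt n}{\epsilon}+m+\frac m\epsilon\sqrt{\frac kr}\Big),$$
even if the adversary chooses whom to drop during the execution. Against that adversary, this rate, capped at $n$, is optimal for every $r$. The lower bound covers all estimators and all mechanisms that serve clients in separate sessions and let them see their own messages. When the corrupted clients are fixed in advance, the rate is optimal up to a logarithmic factor. In that setting a polynomial improvement is also possible without any increase in the total number of messages. All results extend to $\epsilon\le\log(2k)$.

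## 1 Introduction

In locally private histogram estimation, each of $n$ clients randomizes one of $k$ values, and a server estimates how often each value occurs. The server has to amplify the reports to undo the noise, so a few dishonest reports can do considerable damage [CSU21]. Verification rules out forged reports. If reports are computed in plaintext, however, a client can inspect a valid report and then decline to send it.

Sun, Imola, and He [SIH26] give a three-message verification framework and determine the effect of this *selective dropout* on RAPPOR, PI-RAPPOR, Hadamard Response, and HST. Their main theorem states that, for $\epsilon\le1$ and $m$ corrupted clients, each mechanism with its usual estimator has worst-case expected $\ell_1$ error
$$\Theta\Big(\frac{k\sqrt n}{\epsilon}+\frac{m\sqrt k}{\epsilon}\Big).\tag{1}$$
HST attains (1) with no verification at all. Moreover, (1) is of order at least $n$ once an $\epsilon/\sqrt k$ fraction of the clients is corrupted. We therefore ask: *How small can the error under selective dropout be when clients compute everything in plaintext?*

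The answer is governed by the number of rounds. We split a report into pieces and draw each piece only after the previous one has been delivered. A departing client then withholds a single piece that it has seen. With a suitable encoding and decoder, $r$ rounds reduce the second term of (1) by a factor of $\sqrt r$, until it reaches the unavoidable value $m$. The privacy guarantee and the order of the first term are unchanged.

Our contributions are the following.

- **A gradual-release protocol.** We construct an $r$-round protocol with pure $\epsilon$-LDP and a linear-programming decoder. It can be verified using only commitments and proofs of plaintext evaluation **(Section 4)**.

- **The optimal tradeoff between rounds and error.** We prove matching upper and lower bounds for every $r$ against adaptive dropout. For the static adversary of [SIH26], the bounds match up to a logarithmic factor. They also determine, up to a constant factor, how many static corruptions can be absorbed without increasing the order of the error **(Section 5)**.

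- **Smaller error at the same message count.** Write $H$ for the error without an attack and $\sigma=m/\sqrt{nk}$, so that (1) is $\Theta(H(1+\sigma))$. With no more messages or proofs in total than [SIH26], we obtain $O(H(1+\sqrt\sigma)+m)$. This is optimal up to a factor of $O(\sqrt{\log(2+\sigma)})$ **(Section 6)**.

**Table 1.** Error under selective dropout for $\epsilon\le1$, omitting the common term $k\sqrt n/\epsilon$ and the cap at $n$. "All protocols" means all plaintext protocols with separate sessions (Section 3) and the stated number of rounds.

| Protocol | Rounds per client | Adversary | Attack term | Lower bound applies to |
|---|---|---|---|---|
| Four mechanisms of [SIH26] | $1$ | static | $m\sqrt k/\epsilon$ | their usual estimators |
| Theorem 5.1 | $r$ | adaptive | $m+\frac m\epsilon\sqrt{k/r}$ | all protocols |
| Theorem 5.1 | $\lceil k/\epsilon^2\rceil$ | adaptive | $m$ | all protocols |
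| Theorem 6.1 | $1$ on average | static | $m+\sqrt m\,n^{1/4}k^{3/4}/\epsilon$ | all protocols, up to $\sqrt{\log(2+\sigma)}$ |

### 1.1 Related Work

**Manipulation of LDP protocols.** Cheu, Smith, and Ullman [CSU21] show that forged reports cause error of order $(m/\epsilon)\sqrt{k/\log n}$ in noninteractive protocols at high privacy, and they give a nearly matching protocol. Acharya, Sun, and Zhang [ASZ21] remove the logarithm from the lower bound when the corrupted clients are chosen after the reports are seen. Chhor and Sentenac [CS23] treat batches of samples. Our lower bounds concern adversaries who can only withhold messages, and they allow several rounds. They use Paninski's family of distributions [Pan08] and standard information bounds for local privacy [DJW13, ACT20]. The rate without an attack is known for distribution estimation [DJW13, YB18]. Value-dependent deletion of nonprivate samples is studied by Ma et al. [MVBWS24].

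**Verifiable LDP.** The closest work is [SIH26], whose commitment and verification steps we reuse. Other protocols hide the report from the client, using oblivious transfer and related tools [AJL04, KCY21] or homomorphic encryption [BGLRR26]. The latter work, Vεrity, also analyzes dropout and obtains error $\widetilde O(m+\sqrt n/\epsilon)$ for binary inputs. We reach $O(m+k\sqrt n/\epsilon)$ without hiding any response from its sender.

**Gradual release and fair coin tossing.** Disclosing a bit through slightly biased coins goes back to work on fair exchange and computation [LMR83, BG89]. In two-party coin tossing, $r$ rounds reduce the bias from an abort to $O(1/\sqrt r)$ [ABCGM85, Cle86]. Cleve and Impagliazzo [CI93] prove a matching martingale bound for unbounded fail-stop adversaries, while oblivious transfer permits $O(1/r)$ against efficient ones [MNS09]. Our protocol borrows this principle. The additional tasks here are to preserve pure LDP and the optimal sampling error, and to find the dependence on $k$ and $\epsilon$.

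**Encoding and decoding.** We combine several known tools. As in RAPPOR [EPK14], a change of input affects only two parts of the report. Public sign vectors come from HST [BNST20]. For $\epsilon>1$ we use buckets, similar to the blocks of Hadamard Response [ASZ19]. The decoder uses a Kashin-type embedding [Kas77, LPRTV05] and $\ell_1$ error correction [CT05, DMT07].

## 2 Preliminaries

### 2.1 Notation

The domain is $\mathcal X=\{0,\dots,k-1\}$, and $F=\sum_i\mathbf e_{x_i}$ is the histogram of the $n$ inputs. Throughout, $k\ge2$, $0\le m\le n$, and $0<\epsilon\le\log(2k)$. This range includes every $\epsilon\le1$. Define
$$\rho=\frac{(e^\epsilon-1)^2}{e^\epsilon},\qquad H=k\sqrt{\frac n\rho},\qquad \sigma=\frac m{\sqrt{nk}},\qquad T_r=m\sqrt{\frac k{r\rho}}=\frac{H\sigma}{\sqrt r}.$$
We have $\rho=\Theta(\epsilon^2)$ for $\epsilon\le1$ and $\rho=\Theta(e^\epsilon)$ for $\epsilon\ge1$. All implied constants are absolute.

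### 2.2 Probabilistic Tools

We write $\mathrm{KL}$ for relative entropy in nats. We use its chain rule, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}\big/(\mathbb EX^4)^{1/2}.\tag{2}$$
The following lemma is a standard embedding result; compare [Kas77, LPRTV05]. Appendix A.1 includes a short proof.

**Lemma 2.1.** *Let $N=400d$. With probability at least $1-e^{-8d}$, a uniformly random $A\in\{-1,1\}^{N\times d}$ satisfies*
$$\|Av\|_1\ge\tfrac N{10}\|v\|_2\quad\text{for all }v\in\mathbb R^d.\tag{3}$$

## 3 Problem Setup

As in [SIH26], we analyze the game that remains after verification. Inputs are fixed first, messages are sampled correctly, and the adversary controls only their delivery.

**Definition 3.1 (Plaintext protocol).** The server draws a random tape $\omega$ and runs one session with each client. In a *round* of session $i$, the server sends a challenge $c$, and a response $y$ is drawn from a prescribed distribution $W_i(\cdot\mid x_i,h,c)$. Here $h$ lists the earlier challenges and responses of that session. Alphabets are finite and the number of rounds is bounded. The estimate $\widehat F$ is an arbitrary function of the server's view.

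The protocol has *$r$ rounds* if no session has more than $r$ rounds. It has *separate sessions* if the decision to continue a session, and its next challenge, depend only on $\omega$ and that session's history. Otherwise they may depend on the server's whole view.

For a history $h=(c_1,y_1,\dots,c_t,y_t)$ of session $i$, with prefixes $h_s$, let
$$w_x(h)=\prod_{s\le t}W_i(y_s\mid x,h_{s-1},c_s).$$
The protocol is *$\epsilon$-LDP* if $w_x(h)\le e^\epsilon w_{x'}(h)$ for all $x,x'$ and every history that can occur. The budget $\epsilon$ thus covers the entire session. Clients with private state are included by taking $W_i$ to be the conditional law of the next response.

**Definition 3.2 (Selective dropout).** The adversary knows the inputs, sees the challenges, and sees each response before the server does. It may inspect all pending responses together. It either delivers a response or drops its sender, which ends that session.

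- A *static* adversary drops only members of a set of at most $m$ clients. This set is chosen before the execution and is unknown to the server.
- An *adaptive* adversary drops up to $m$ clients, chosen during the execution.

Let $\mathsf{Err}^{\rm st}$ and $\mathsf{Err}^{\rm ad}$ be the suprema of $\mathbb E\|\widehat F-F\|_1$ over all inputs and all adversaries of the respective kind. The inputs of dropped clients count toward $F$. Clearly $\mathsf{Err}^{\rm st}\le\mathsf{Err}^{\rm ad}$.

The setting of (1) has one round, separate sessions, and a static adversary. Our static attacks read only the sessions of corrupted clients, so they are also admissible in [SIH26].

## 4 A Gradual-Release Construction

Averaging $r$ reports with budget $\epsilon/r$ each does not help. For $\epsilon\le1$, it leaves the influence of one report unchanged and multiplies the sampling error by $\sqrt r$.

We instead divide the domain into blocks and handle one block at a time. A withheld response then affects only one block. If there are more rounds than categories in a bucket, we also spread each block's contribution over several steps of a random walk.

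### 4.1 Releasing One Sign

Fix an integer $\ell\ge1$ and a budget $\epsilon_0\le1$. Put
$$a=\lceil\sqrt\ell\rceil,\qquad\delta=1/\lceil4a/\epsilon_0\rceil.$$
For $u\in\{-1,0,1\}$, the procedure $\mathsf{Walk}(u)$ emits independent steps in $\{-1,1\}$ with mean $u\delta$. It stops when their sum $S_t$ reaches $\pm a$, or after $\ell$ steps. Let $\tau$ be the stopping time. Let $\mu$ be its mean for $u=1$, which by symmetry is also its mean for $u=-1$. The server gives each step the weight $\gamma=1/(\delta\mu)$.

**Lemma 4.1.**

1. *The probability of any prefix under $\mathsf{Walk}(u)$ is within a factor $e^{\epsilon_0/2}$ of its probability under $\mathsf{Walk}(0)$.*
2. *We have $\mathbb E[\gamma S_\tau]=u$, $\ \gamma\le30/(\epsilon_0\sqrt\ell)$, and $|\gamma S_t|\le60/\epsilon_0$ for $t\le\tau$.*
3. *Given any prefix, $\gamma$ times the sum of the remaining steps has conditional mean at most $3|u|$ in absolute value.*

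*Proof sketch.* The barriers bound the likelihood ratio, and the walk needs at least $\ell/3$ steps on average. Appendix A.2 has the details. ∎

### 4.2 The Histogram Protocol

Given $r$, set
$$\epsilon_0=\min\{\epsilon,1\},\quad q=\lfloor e^{\epsilon-\epsilon_0}\rfloor,\quad k'=\lceil k/q\rceil,\quad B=\min\{r,k'\},\quad d=\lceil k'/B\rceil,\quad\ell=\lfloor r/B\rfloor.$$
Since $1\le q\le k$, these parameters satisfy
$$\rho=\Theta(q\epsilon_0^2),\qquad k'\le\frac{2k}q,\qquad Bd\le2k',\qquad\frac d\ell\le\frac{4k'}r,\qquad d\le1+\frac{k'}r.\tag{4}$$

Embed $\mathcal X$ in $[q]\times[B]\times[d]$, and write $x_i=(g_i,b_i,o_i)$ for the *bucket*, *block*, and *offset* of an input. For $\epsilon\le1$ there is only one bucket. Let $F_{gb}\in\mathbb R^d$ be the part of the histogram in bucket $g$ and block $b$. Fix a public matrix $A$ with $N=400d$ rows that satisfies (3).

The protocol $\Pi_r$ has four steps.

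1. **Row.** The first challenge to client $i$ is an independent uniform index $J_i\in[N]$.

2. **Bucket.** The client draws $\tilde g_i$. It equals $g_i$ with probability $\beta=q/(2q-1)$ and each other bucket with probability $1/(2q-1)$. It is sent together with the first walk step.

3. **Walks.** For $b=1,\dots,B$ in turn, the client runs $\mathsf{Walk}(u_{ib})$, drawing and sending one step per round, where
$$u_{ib}=\begin{cases}A[J_i,o_i]&\text{if }\tilde g_i=g_i\text{ and }b=b_i,\\0&\text{otherwise.}\end{cases}$$

4. **Decoding.** Let $Y_{ib}$ be $\gamma$ times the sum of the steps that client $i$ delivered for block $b$. The server *keeps* the delivered steps of clients who later drop out. It computes
$$G_{gb}[j]=\frac N\beta\sum_{i:\ \tilde g_i=g,\ J_i=j}Y_{ib},\qquad \widehat F_{gb}\in\arg\min_{v\in\mathbb R^d}\|Av-G_{gb}\|_1.$$
It concatenates the $\widehat F_{gb}$ and discards unused coordinates. If the result has $\ell_1$ norm above $2n$, it outputs zero instead.

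**Theorem 4.2 (Protocol guarantees).** *$\Pi_r$ is an $r$-round $\epsilon$-LDP protocol with separate sessions, and it does not depend on $m$. Each client's responses total at most $r+\lceil\log_2q\rceil$ bits. Given $A$, decoding takes polynomial time.*

*Proof.* A session has at most $B\ell\le r$ rounds. The probability of $\tilde g_i$ changes by a factor of at most $q$ between inputs. For any input, at most one walk is biased. By Lemma 4.1, the probability of the first $t$ steps, given $J_i$ and $\tilde g_i$, is therefore within a factor $e^{\epsilon_0/2}$ of $2^{-t}$. Hence $w_x(h)/w_{x'}(h)\le qe^{\epsilon_0}\le e^\epsilon$. The number $\mu$ can be computed by dynamic programming, and each $\widehat F_{gb}$ solves a linear program. ∎

### 4.3 Verification

Each response is an exact function of the input, the public history, the challenge, and one uniform coin in the group $\mathbb Z_{2q-1}\times\mathbb Z_{2/\delta}$. We can therefore apply the framework of [SIH26, Section 4.1] round by round.

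The client first commits to its input and to $r$ group elements. After accepting response $t-1$, the server sends a fresh uniform group element. The client adds it to its own $t$-th element, computes response $t$ from the sum, and proves that it did so. A missing or invalid proof counts as a dropout.

The coin of round $t$ is uniform and unknown to the client until that round begins. For an honest client, it is also independent of the server's elements. A session uses at most $2r+1$ messages.

## 5 Analysis of Selective Dropout with Several Rounds

For an integer $\Lambda\ge1$, write $D_r(\Lambda)=\sqrt{\Lambda\min\{\Lambda,r\}}$. This is at most $\Lambda$, and it equals $\sqrt\Lambda$ when $r=1$.

**Theorem 5.1 (Rounds and selective dropout).** *Let $k\ge2$, $0\le m\le n$, $r\ge1$, and $0<\epsilon\le\log(2k)$.*

**(a)** *The protocol $\Pi_r$ satisfies*
$$\mathsf{Err}^{\rm st}\le\mathsf{Err}^{\rm ad}=O\Big(\min\Big\{n,\ k\sqrt{\frac n\rho}+m+m\sqrt{\frac k{r\rho}}\Big\}\Big)=O(\min\{n,H+m+T_r\}).$$

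**(b)** *Every $r$-round $\epsilon$-LDP plaintext protocol with separate sessions satisfies*
$$\mathsf{Err}^{\rm ad}=\Omega(\min\{n,H+m+T_r\}).$$

**(c)** *Every protocol as in (b) also satisfies*
$$\mathsf{Err}^{\rm st}=\Omega\Big(\min\Big\{n,H+m+\frac{T_r}{D_r(\Lambda)}\Big\}\Big),\qquad\Lambda=\Big\lceil\log_2\Big(2+\frac{m^2}{nkr}\Big)\Big\rceil.$$

**(d)** *Every $r$-round $\epsilon$-LDP plaintext protocol, with or without separate sessions, satisfies*
$$\mathsf{Err}^{\rm st}=\Omega\Big(\min\Big\{n,m+\frac{T_r}{D_r(\Lambda')}\Big\}\Big),\qquad\Lambda'=\Big\lceil\log_2\Big(2+\frac{m^2}{nr}\Big)\Big\rceil.$$

*Proof sketch.* For (a), imagine completing each interrupted session. A dropped client withholds one step that it has seen, of weight $\gamma$. Its later steps have not been drawn, so they contribute noise and a drift of at most $3$. The decoder turns the total bias $m(\gamma+3)$ into $\ell_1$ error $O(\sqrt d\,m(\gamma+3))=O(m+T_r)$, however that bias is spread over rows and blocks.

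For the lower bounds, the posterior distribution of a client's input is a martingale. Privacy bounds its expected quadratic variation by $\rho/(4k)$. Over $r$ rounds, its expected path length is therefore $O(\sqrt{r\rho/k})$. To conceal a random perturbation of the input distribution of $\ell_1$ size $\alpha$, the adversary drops each client with probability about $\alpha$ times this length. A static adversary must respect such a bound on every path, which costs the logarithmic factor. Appendix A.3 gives the full proof. ∎

### 5.1 Comparison with One-Round Protocols

The mechanisms of [SIH26] keep their error at $O(H)$ for up to $m=O(\sqrt{nk})$ corruptions. Theorem 5.1 gives the optimal threshold for each $r$, with no logarithmic gap even for static adversaries.

**Corollary 5.2 (Corruption threshold).** *Suppose $H=o(n)$. There is an $r$-round $\epsilon$-LDP plaintext protocol with separate sessions and $\mathsf{Err}^{\rm st}=O(H)$ if and only if*
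$$m=O\big(\min\{\sqrt{nkr},\,H\}\big).$$

*Proof.* Put $t=m/\sqrt{nkr}$, so that $T_r=Ht$. Part (a) gives sufficiency. Conversely, part (c) forces $m=O(H)$ and $t/\log(2+t^2)=O(1)$. The latter implies $t=O(1)$. ∎

With $r=\lceil k/\rho\rceil$, the error of $\Pi_r$ is $O(H+m)$. Each dropout then costs a constant, independent of $k$ and $\epsilon$.

For $r=1$ and $\epsilon\le1$, part (c) shows that no other mechanism or estimator improves (1), capped at $n$, by more than $O(\sqrt\Lambda)$. A single verified round thus gains little over unverified HST. With more rounds the gain reaches a factor of $\sqrt k/\epsilon$ in the attack term.

## 6 Robustness at a Fixed Message Budget

The framework of [SIH26] uses $n$ commitments and $n$ rounds. When the attack term dominates, those rounds are better spent on long sessions with a random sample of the clients. The sample is drawn after all inputs have been committed.

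**Theorem 6.1.** *Given $m$, there is an $\epsilon$-LDP plaintext protocol with separate sessions and at most $n$ rounds in total such that*
$$\mathsf{Err}^{\rm st}=O\big(\min\{n,\ H(1+\sqrt\sigma)+m\}\big).$$
*Every $\epsilon$-LDP plaintext protocol with separate sessions and at most $n$ rounds in total satisfies*
$$\mathsf{Err}^{\rm st}=\Omega\Big(\min\Big\{n,\ H\Big(1+\sqrt{\frac{\sigma}{\log(2+\sigma)}}\Big)+m\Big\}\Big).$$

*Proof sketch.* Running $\Pi_r$ on $n/r$ random clients gives error $O(H\sqrt r+m+H\sigma/\sqrt r)$, and we choose $r$ near $\sigma$. For the lower bound, at most $n/r$ sessions can be longer than $r$ rounds, so it suffices to attack the first $r$ rounds of each session. See Appendix A.4. ∎

For example, let $\epsilon=1$, $k=n^{1/4}$, and $m=n^{7/8}$. Then (1) is $\Theta(n)$. With the same total of $3n$ messages, Theorem 6.1 gives $O(n^{7/8})=O(m)$.

### 6.1 Discussion and Limitations

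The protocol $\Pi_r$ needs up to $r+1$ proofs per client, and clients must stay online for up to $r$ rounds. Theorem 6.1 restores the original total but concentrates the work on the sampled clients. Linear programming is slower than the fast aggregation of PI-RAPPOR and Hadamard Response. The matrix $A$ is obtained by random sampling, and we have neither optimized constants nor implemented the protocol.

For static adversaries, the exact logarithmic factors in Theorems 5.1 and 6.1 remain open. The lower bounds concern pure LDP and responses that their sender can read. They do not apply to protocols that hide responses cryptographically.

## 7 Conclusion

Plaintext verification can achieve a much smaller dropout error than $m\sqrt k/\epsilon$. With $r$ rounds and separate sessions, the optimal attack term against adaptive dropout is $\Theta(m+(m/\epsilon)\sqrt{k/r})$ for $\epsilon\le1$, and the same holds for static dropout up to a logarithmic factor. Natural next steps are to determine that factor and to find an explicit encoding with near-linear decoding time.

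## A Proofs

### A.1 Proof of Lemma 2.1

Let $\psi(t)=\min\{|t|,1\}$, so that $\psi(t)\ge|t|-t^2/4$. For a unit vector $v$ and a row $A_j$, the variable $\langle A_j,v\rangle$ has second moment $1$ and fourth moment at most $3$. By (2), $\mathbb E\psi(\langle A_j,v\rangle)\ge1/\sqrt3-1/4>0.3$. Define
$$\Phi=\sup_{\|v\|_2=1}\frac1N\sum_j\big(\mathbb E\psi(\langle A_j,v\rangle)-\psi(\langle A_j,v\rangle)\big).$$
The function $\psi$ is $1$-Lipschitz. Symmetrization and contraction [BLM13], with independent uniform signs $s_j$, give
$$\mathbb E\Phi\le\frac2N\,\mathbb E\Big\|\sum_js_jA_j\Big\|_2\le2\sqrt{d/N}=0.1.$$
Changing one row changes $\Phi$ by at most $1/N$. The bounded differences inequality gives $\Pr[\Phi>0.2]\le e^{-2N(0.1)^2}=e^{-8d}$. If $\Phi\le0.2$, then $\|Av\|_1\ge\sum_j\psi(\langle A_j,v\rangle)\ge N/10$ for every unit vector $v$. ∎

### A.2 Proof of Lemma 4.1

We have $\epsilon_0/(5a)\le\delta\le\epsilon_0/(4a)$ and $\ell\le a^2\le4\ell$.

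For part 1, a prefix $\xi_1,\dots,\xi_t$ has log-likelihood ratio $\sum_s\log(1+u\delta\xi_s)$. Since $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, its absolute value is at most
$$a\delta+\ell\delta^2\le\epsilon_0/4+\epsilon_0^2/16\le\epsilon_0/2.$$

For part 2, $M_t=S_t-u\delta t$ is a martingale whose increments have variance at most $1$. Optional stopping gives $\mathbb ES_\tau=u\delta\,\mathbb E\tau$, and hence $\mathbb E[\gamma S_\tau]=u$.

Now take $u=1$, so that $\mathbb EM_\tau^2\le\mu$. If $\tau<\ell$, then $|M_\tau|\ge a-\delta\ell\ge3a/4$. Markov's inequality gives $\Pr[\tau<\ell]\le2\mu/\ell$ and $\Pr[\tau=\ell]\le\mu/\ell$. These probabilities sum to one, so $\mu\ge\ell/3$. It follows that
$$\gamma\le\frac{15a}{\epsilon_0\ell}\le\frac{30}{\epsilon_0\sqrt\ell},\qquad|\gamma S_t|\le\gamma a\le\frac{60}{\epsilon_0}.$$

For part 3, optional stopping from the given prefix bounds the absolute conditional mean by $\gamma|u|\delta\ell=|u|\ell/\mu\le3|u|$. ∎

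### A.3 Proof of Theorem 5.1

#### A.3.1 The upper bound

**The decoder.** Minimality gives $\|A(\widehat F_{gb}-F_{gb})\|_1\le2\|G_{gb}-AF_{gb}\|_1$. By Cauchy–Schwarz and (3),
$$\|\widehat F_{gb}-F_{gb}\|_1\le\frac{20\sqrt d}N\,\|G_{gb}-AF_{gb}\|_1.\tag{5}$$

**Completing the sessions.** Give each session a table of independent coins, and read one coin in each round. After the execution, complete every interrupted session using its withheld response and the unread coins. A completed session depends only on $x_i$, $J_i$, and its own table. The completed sessions are therefore independent honest sessions.

Define $Y^*_{ib}$ and $G^*_{gb}$ from the completed sessions. By Lemma 4.1,
$$\mathbb EG^*_{gb}[j]=\frac N\beta\sum_{i:\ (g_i,b_i)=(g,b)}\frac\beta N\,A[j,o_i]=(AF_{gb})[j].$$

Let $\mathcal E$ record the actual execution, including the adversary's randomness and all coins read. It determines every $J_i$ and $\tilde g_i$, since the first response of every session is drawn. A client who withholds that response has $Y_{ib}=0$ for all $b$, so the formula for $G_{gb}$ remains valid with its undelivered $\tilde g_i$. The adversary's decisions do not depend on unread coins. Given $\mathcal E$, those coins are thus still independent and uniform.

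Write
$$Y^*_{ib}-Y_{ib}=R_{ib}+Z_{ib},\qquad R_{ib}=\mathbb E[Y^*_{ib}-Y_{ib}\mid\mathcal E].$$
Both terms vanish unless client $i$ is dropped. A dropped client withholds one drawn step, and at most one of its walks has $u_{ib}\ne0$. Lemma 4.1 gives $\sum_b|R_{ib}|\le\gamma+3$, so
$$\sum_{i,b}|R_{ib}|\le m(\gamma+3).\tag{6}$$
Given $\mathcal E$, the $Z_{ib}$ have mean zero and are independent across clients. They are also bounded by $O(1/\epsilon_0)$.

**Summing the errors.** Let $I_{gj}=\{i:\tilde g_i=g,\ J_i=j\}$ and $n_g=\sum_i\Pr[\tilde g_i=g]$. Then $\mathbb E|I_{gj}|=n_g/N$ and $\sum_gn_g=n$. We have
$$G_{gb}[j]-(AF_{gb})[j]=\big(G^*_{gb}[j]-\mathbb EG^*_{gb}[j]\big)-\frac N\beta\sum_{i\in I_{gj}}Z_{ib}-\frac N\beta\sum_{i\in I_{gj}}R_{ib}.$$
Since $\beta\ge1/2$, each of the first two terms has second moment
$$O\big(N^2\,\mathbb E|I_{gj}|/\epsilon_0^2\big)=O(Nn_g/\epsilon_0^2).$$
This follows from independence of the completed sessions for the first term, and from conditioning on $\mathcal E$ for the second.

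Sum (5) over $g$ and $b$, and use (6) and $\sum_g\sqrt{n_g}\le\sqrt{qn}$. The expected error is
$$O\Big(\frac{Bd\sqrt{qn}}{\epsilon_0}+m\sqrt d+\frac m{\epsilon_0}\sqrt{\frac d\ell}\Big).$$
By (4), these three terms are $O(H)$, $O(m+T_r)$, and $O(T_r)$, respectively. Finally, replacing an estimate of norm above $2n$ by zero cannot increase its error, and it ensures that the error is at most $3n$. This proves (a). ∎

#### A.3.2 Common tools for the lower bounds

Fix an $\epsilon$-LDP plaintext protocol. Every attack below decides immediately whether to deliver a response, using only that session's messages and independent coins. We call such attacks *local*, and we order simultaneous rounds arbitrarily.

Under a local attack, the probability of an execution depends on the inputs only through $\prod_iw_{x_i}(h_i)$, where $h_i$ includes any withheld response. If the inputs are drawn independently from $p$, they therefore remain independent given the execution so far. The posterior of input $i$ is proportional to $p(x)w_x(h_i)$.

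**The posterior.** Let $p_0$ be the uniform distribution, and put
$$\pi(h)_x=\frac{w_x(h)}{\sum_{x'}w_{x'}(h)},\qquad\nu=\frac\rho{4k}.$$
The numbers $k\pi(h)_x$ have mean $1$ and lie in an interval $[t,te^\epsilon]$. Their variance is at most $(te^\epsilon-1)(1-t)\le\rho/4$. Hence
$$\|\pi(h)-p_0\|_2^2\le\nu.\tag{7}$$

For a round with history $h$ and challenge $c$, let
$$P_0(y)=\sum_x\pi(h)_xW_i(y\mid x,h,c),\qquad\Delta(y)=\pi(h,c,y)-\pi(h).$$
We write $\mathbb E_y$ for expectation over $y\sim P_0$ in that round. For a fixed session, let $\Delta_t$ be the value of $\Delta$ at the response drawn in round $t$. Set
$$V_t=\sum_{s\le t}\big(\|\Delta_s\|_2^2+\mathbb E_y\|\Delta_s\|_2^2\big),$$
where rounds that do not occur contribute zero. The quantity $V_t$ is a function of the session's history.

Let $\mathcal F_t$ record the execution, without the inputs, until just before response $t+1$ of this session is drawn. If that round never occurs, $\mathcal F_t$ records the whole execution.

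**Lemma A.1.** *Suppose the inputs are independent and uniform, and there is a local attack or no attack. For every stopping time $\tau$ and every integer $\Lambda\ge1$,*
$$\mathbb E\Big[\sum_{t>\tau}\|\Delta_t\|_2^2\ \Big|\ \mathcal F_\tau\Big]\le\nu\,\mathbf 1[\text{round }\tau+1\text{ occurs}],\qquad\Pr[V_\infty>12\Lambda\nu]\le2^{-\Lambda}.$$
*On every history, $V_t-V_{t-1}\le8\nu$.*

*Proof.* The posterior is an $(\mathcal F_t)$-martingale, and its increments are orthogonal. The first bound follows from (7). Inequality (7) also gives $\|\Delta_t\|_2^2\le4\nu$, which proves the last claim.

Let $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first $t$ with $V_t>12j\nu$. If $\tau_j$ is finite, then $V_{\tau_j}\le12j\nu+8\nu$. So $\tau_{j+1}$ can be finite only if $V_\infty-V_{\tau_j}>4\nu$. This difference has conditional mean at most $2\nu$ given $\mathcal F_{\tau_j}$. By Markov's inequality, each successive level is crossed with conditional probability at most $1/2$. ∎

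**Lemma A.2.** *We have $\mathsf{Err}^{\rm st}\ge m$ and $\mathsf{Err}^{\rm st}\ge\frac1{27}\min\{n,\sqrt{kn}\}$.*

*Proof.* Drop $m$ fixed clients at their first response. The view is the same whether their inputs are all $0$ or all $1$, and the two histograms are at distance $2m$. This gives the first bound.

For the second, use independent uniform inputs and no attack. Given the view, $F_x$ is a sum of independent Bernoulli variables. Their parameters are at most
$$\frac{e^\epsilon}{e^\epsilon+k-1}\le\frac{2k}{3k-1}\le\frac45.$$
Let $M$ and $s^2$ be the conditional mean and variance of $F_x$. Then $M/5\le s^2\le M$, and the fourth central moment is at most $3s^4+s^2$. By (2), the conditional mean of $|F_x-M|$ is at least $M/(5\sqrt{1+3M})$. By the triangle inequality, any estimate has at least half this conditional error.

Now $\mathbb EM=n/k$ and $\mathbb EM^2\le\mathbb EF_x^2\le(n/k)^2+n/k$. Jensen's inequality with weights $M/\mathbb EM$ gives
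$$\mathbb E\frac M{\sqrt{1+3M}}\ge\frac{\mathbb EM}{\sqrt{1+3\,\mathbb EM^2/\mathbb EM}}\ge\frac{n/k}{\sqrt{4+3n/k}}.$$
Summing over $x$ gives error at least $n/(10\sqrt{4+3n/k})\ge\min\{n,\sqrt{kn}\}/27$. ∎

For inputs drawn independently from any $p$, we have $\mathbb E\|F-np\|_1\le2\min\{n,\sqrt{kn}\}$. By Lemma A.2, every static attack therefore satisfies
$$\mathbb E\|\widehat F-np\|_1\le55\,\mathsf{Err}^{\rm st}.\tag{8}$$
The same holds for adaptive attacks with $\mathsf{Err}^{\rm ad}$.

**The hard distributions.** Let $\kappa=\lfloor k/2\rfloor\ge k/3$. Draw $z\in\mathbb R^k$ by choosing independent uniform signs $z_{2j}=-z_{2j+1}$ for $0\le j<\kappa$. If $k$ is odd, set $z_{k-1}=0$. For $0<\alpha\le1/2$, put $p_z(x)=(1+\alpha z_x)/k$.

For a fixed vector $\Delta$, the product $\langle z,\Delta\rangle$ is a Rademacher sum whose squared coefficients sum to at most $2\|\Delta\|_2^2$. Its fourth moment is at most $12\|\Delta\|_2^4$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{8\Lambda}\|\Delta\|_2$ with probability at most $2e^{-2\Lambda}$. Using Cauchy–Schwarz for the second bound, we obtain
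$$\mathbb E_z\langle z,\Delta\rangle^2\le2\|\Delta\|_2^2,\qquad\mathbb E_z\Big[\langle z,\Delta\rangle^2\,\mathbf 1\big[|\langle z,\Delta\rangle|>\sqrt{8\Lambda}\|\Delta\|_2\big]\Big]\le5\cdot2^{-\Lambda}\|\Delta\|_2^2.\tag{9}$$

Define
$$L(h)=\frac{\sum_xp_z(x)w_x(h)}{\sum_xp_0(x)w_x(h)}=1+\alpha\langle z,\pi(h)-p_0\rangle\in[\tfrac12,\tfrac32].$$
With inputs from $p_z$, the next response has law $P_z(y)=P_0(y)(1+X(y))$, where $1+X(y)=L(h,c,y)/L(h)$. Thus
$$\mathbb E_yX=0,\qquad1+X\ge\tfrac13,\qquad|X(y)|\le2\alpha|\langle z,\Delta(y)\rangle|.\tag{10}$$
We will also use the identity
$$n\alpha^2\nu=\tfrac k4\,(n\alpha/H)^2.\tag{11}$$

**Lemma A.3.** *Let $C$ contain each client independently with probability $\eta=m/(8n)$. For each $z$, let $Q_z$ be the law of the view under inputs from $p_z$ and some attack that drops only members of $C$. Suppose that some law $Q_0$ satisfies*
$$\mathbb E_z\mathrm{KL}(Q_z\|Q_0)\le\kappa/8\qquad\text{or}\qquad\mathbb E_z\mathrm{KL}(Q_0\|Q_z)\le1/8.$$
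*Then $\mathsf{Err}^{\rm st}\ge n\alpha/660$.*

*Proof.* Guess $z_{2j}$ by the sign of $\widehat F_{2j}-\widehat F_{2j+1}$, breaking ties in a fixed way. If the view were independent of $z_{2j}$, this guess would be wrong with probability $1/2$.

In the first case, independence of the signs gives
$$\sum_jI(z_{2j};\mathrm{View})\le I(z;\mathrm{View})\le\mathbb E_z\mathrm{KL}(Q_z\|Q_0)\le\kappa/8.$$
By Pinsker's and Jensen's inequalities, the expected fraction of wrong guesses is at least $1/4$. In the second case, the joint law of $z$ and the view is within total variation $1/4$ of a product law, which gives the same conclusion.

By Markov's inequality, $\Pr[|C|>m]\le1/8$. Cancel the attack on that event. The resulting attack is static, and the expected fraction of wrong guesses is still at least $1/8$. Each wrong guess contributes at least $2n\alpha/k$ to $\|\widehat F-np_z\|_1$. The expected norm is therefore at least $\kappa n\alpha/(4k)\ge n\alpha/12$. Now apply (8). ∎

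**The term $H$.** Suppose the sessions are separate, and use no attack. Given $\omega$, the sessions are independent, and each has likelihood ratio $L$. By $\mathrm{KL}\le\chi^2$, (7), (9), and (11),
$$\mathbb E_z\mathrm{KL}(Q_z\|Q_0)\le2n\alpha^2\nu=\tfrac k2(n\alpha/H)^2,$$
where $Q_0$ is the view under uniform inputs. Taking $n\alpha=\min\{n/2,H/4\}$ in Lemma A.3 gives
$$\mathsf{Err}^{\rm st}=\Omega(\min\{n,H\}).\tag{12}$$
Only the terms involving $T_r$ remain, so we may assume $m\ge1$.

#### A.3.3 Adaptive dropout

Fix $z$, and consider two experiments with inputs from $p_0$ and from $p_z$. In the first, deliver a response $y$ with probability $\min\{1,P_z(y)/P_0(y)\}$. In the second, deliver it with probability $\min\{1,P_0(y)/P_z(y)\}$. Ignore the budget for now.

In both experiments, a round delivers $y$ with probability $\min\{P_0(y),P_z(y)\}$ and ends in a dropout with probability $\frac12\mathbb E_y|X|$. The two views therefore have the same law.

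Because the sessions are separate, the probability of reaching a history, given $\omega$, is at most its probability under uniform inputs with no attack. Let $\mathbb E_0$ denote expectation in that unattacked execution, which does not depend on $z$. By (9), (10), Cauchy–Schwarz, and Lemma A.1, the probability that a given client is dropped, averaged over $z$, is at most
$$\alpha\,\mathbb E_0\sum_{t\le r}\mathbb E_z|\langle z,\Delta_t\rangle|\le\alpha\sqrt2\,\mathbb E_0\sum_{t\le r}\|\Delta_t\|_2\le\alpha\sqrt{2r\nu}.$$

Choose $n\alpha=\min\{n/2,T_r/4\}$. For some $z$, the expected number of dropouts is then at most $m/4$. For this $z$, the event that at most $m$ clients are dropped has probability at least $3/4$, and it is determined by the view.

Now stop each attack after its $m$-th dropout. This makes both attacks admissible and changes nothing on that event. By (8) and the triangle inequality on that event,
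$$110\,\mathsf{Err}^{\rm ad}\ge\tfrac34\,n\|p_z-p_0\|_1\ge\tfrac12n\alpha.$$
Together with Lemma A.2 and (12), this proves (b). ∎

#### A.3.4 Static dropout

The next lemma does not assume that the protocol has only $r$ rounds. Let $n_r$ be the expected number of sessions longer than $r$ rounds, under uniform inputs and no attack.

**Lemma A.4.** *Let $r,\Lambda\ge1$ be integers, and suppose*
$$0<n\alpha\le\min\Big\{\frac n2,\ \frac{T_r}{864\,D_r(\Lambda)}\Big\}.\tag{13}$$
*There are attacks as in Lemma A.3 and a law $Q_0$ with the following properties.*

1. *If the sessions are separate, then $\mathbb E_z\mathrm{KL}(Q_z\|Q_0)\le42k\,(n\alpha/H)^2\,(2^{-\Lambda}+n_r/n)$.*
2. *If the protocol has $r$ rounds, then $\mathbb E_z\mathrm{KL}(Q_0\|Q_z)\le28k\,(n\alpha/H)^2\,2^{-\Lambda}$.*

*Proof.* The attack cancels the typical part of $X$. It also adds dropouts so that the probability of a dropout in any given round does not depend on $z$.

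**The attack.** Call round $t$ of a session *active* if $t\le r$ and $V_{t-1}\le12\Lambda\nu$. This does not depend on $z$. The active rounds are those with $t\le\tau$, where $\tau=\min\{r,\tau_\Lambda\}$ and $\tau_\Lambda$ is the first time that $V_t>12\Lambda\nu$. By the increment bound in Lemma A.1, every history satisfies $V_\tau\le20\nu\min\{\Lambda,r\}$.

Put $\lambda(y)=2\alpha\sqrt{8\Lambda}\|\Delta(y)\|_2$ in active rounds and $\lambda=0$ in all others. Define
$$\theta=\lambda+\mathbb E_y\lambda,\qquad X^{\rm lo}=X\,\mathbf 1[|X|\le\lambda],\qquad X^{\rm hi}=X-X^{\rm lo}.$$
On seeing $y$, the attack drops the client with probability
$$\phi(y)=\frac{\theta(y)+X^{\rm lo}(y)-\mathbb E_yX^{\rm lo}}{1+X(y)}.$$
The numerator lies in $[0,2\theta]$, so $0\le\phi\le6\theta$ by (10). On every history, Cauchy–Schwarz and (13) give
$$6\sum_t\theta_t\le12\alpha\sqrt{8\Lambda}\sqrt{2rV_\tau}\le216\,\alpha\sqrt{r\nu}\,D_r(\Lambda)\le\eta\le\tfrac18.\tag{14}$$
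In particular, $\phi$ is a probability and $\theta\le1/48$. Let $Q_0$ be the view obtained from the same construction with $z=0$. Its inputs are uniform and its dropout probabilities are $\phi=\theta$.

**A static implementation.** Before the execution, draw independent uniform variables $U_i\in[0,1]$. Drop client $i$ at the first $t$ for which $\prod_{s\le t}(1-\phi_s)<U_i$. Conditional on survival so far, this drops the client with probability $\phi_t$. By (14), the product never falls below $1-\eta$. Only members of $C=\{i:U_i>1-\eta\}$ are ever dropped, as Lemma A.3 requires.

**One round.** Under $Q_z$, a round ends in a dropout with probability $\mathbb E_y[(1+X)\phi]=\mathbb E_y\theta$. This is the same as under $Q_0$. Since $\mathbb E_yX^{\rm lo}=-\mathbb E_yX^{\rm hi}$, the round delivers $y$ with probability $P_0(y)f_z(y)$, where
$$f_z=(1+X)(1-\phi)=1-\theta+X^{\rm hi}-\mathbb E_yX^{\rm hi},\qquad f_0=1-\theta.$$
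Both functions are at least $\frac13-2\theta\ge\frac14$. By $\mathrm{KL}\le\chi^2$, the relative entropy between the two laws of this round's outcome, in either direction, is at most
$$4\,\mathbb E_y(f_z-f_0)^2\le4\,\mathbb E_y(X^{\rm hi})^2.\tag{15}$$

**One session.** In an active round, $X^{\rm hi}\ne0$ implies $|\langle z,\Delta\rangle|>\sqrt{8\Lambda}\|\Delta\|_2$. By (9) and (10), for a fixed history and response,
$$\mathbb E_z(X^{\rm hi})^2\le\begin{cases}20\,\alpha^2\,2^{-\Lambda}\|\Delta\|_2^2&\text{in an active round,}\\8\,\alpha^2\|\Delta\|_2^2&\text{otherwise.}\end{cases}$$

Consider uniform inputs, either with no attack or with the attack defining $Q_0$. Neither execution depends on $z$, and Lemma A.1 applies to both. Round $\tau+1$ can occur only if $V_\infty>12\Lambda\nu$ or the session is longer than $r$ rounds. Applying Lemma A.1 at times $0$ and $\tau$ gives
$$\mathbb E_z\,\mathbb E\sum_t(X_t^{\rm hi})^2\le\alpha^2\nu\,\big(28\cdot2^{-\Lambda}+8\Pr[\text{the session has more than }r\text{ rounds}]\big).\tag{16}$$

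**The whole view.** For part 2, the chain rule expresses $\mathrm{KL}(Q_0\|Q_z)$ as the expected sum, under $Q_0$, of the one-round relative entropies. No session has more than $r$ rounds. So (15) and (16) bound its average over $z$ by $112\,n\alpha^2\nu\,2^{-\Lambda}$.

For part 1, apply the chain rule under $Q_z$. Given $\omega$, a separate session reaches a history $h$ with at most its unattacked probability under $p_z$. That probability is $L(h)\le3/2$ times its unattacked probability under $p_0$. We can therefore use (15) and the unattacked case of (16), with an extra factor $3/2$. This gives the bound $168\,\alpha^2\nu\,(n2^{-\Lambda}+n_r)$.

Both parts now follow from (11). ∎

**Proof of (c) and (d).** For (c), choose $\alpha$ with equality in (13). We have $n_r=0$, $(n\alpha/H)^2\le\sigma^2/(864^2r)$, and $2^\Lambda\ge\sigma^2/r$. Part 1 of Lemma A.4 gives
$$\mathbb E_z\mathrm{KL}(Q_z\|Q_0)\le42k/864^2\le\kappa/8.$$
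Lemma A.3 yields $\mathsf{Err}^{\rm st}=\Omega(\min\{n,T_r/D_r(\Lambda)\})$. Lemma A.2 and (12) supply the other two terms.

For (d), use $\Lambda'$ in place of $\Lambda$. Since $2^{\Lambda'}\ge k\sigma^2/r$, part 2 of Lemma A.4 gives
$$\mathbb E_z\mathrm{KL}(Q_0\|Q_z)\le28/864^2\le1/8.$$
Lemmas A.3 and A.2 complete the proof. ∎

### A.4 Proof of Theorem 6.1

**Upper bound.** Set $r=\max\{1,\lceil\sigma\rceil\}\le n$ and $n'=\lfloor n/r\rfloor\ge n/(2r)$. The server draws a uniform set $I$ of $n'$ clients, runs $\Pi_r$ with them, and multiplies the estimate by $n/n'$. This uses at most $n'r\le n$ rounds. The output has norm at most $2n$, so its error is at most $3n$.

The corrupted set is fixed before $I$ is drawn. The number $m'$ of corrupted clients in $I$ therefore has mean at most $mn'/n$. Let $F_I$ be the histogram of the sampled inputs. Apply Theorem 5.1(a) conditionally on $I$ and the corrupted set, with parameters $n'$ and $m'$, and then average. This gives
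$$\mathbb E\Big\|\widehat F-\frac n{n'}F_I\Big\|_1=O(H\sqrt r+m+T_r).$$

Sampling without replacement gives $\operatorname{Var}((F_I)_x)\le n'F_x/n$. Since $\rho\le2k$,
$$\mathbb E\Big\|\frac n{n'}F_I-F\Big\|_1\le n\sqrt{k/n'}\le\sqrt{2knr}\le2H\sqrt r.$$
For our choice of $r$, both $H\sqrt r$ and $T_r=H\sigma/\sqrt r$ are $O(H(1+\sqrt\sigma))$.

**Lower bound.** Lemma A.2 and (12) give the terms $m$ and $H$, which suffice when $\sigma<1$. For $\sigma\ge1$, put $\Lambda=\lceil\log_2(2+\sigma)\rceil\le3\sigma$ and $r=\lceil\sigma/\Lambda\rceil$. Then $\sigma/\Lambda\le r\le4\sigma/\Lambda$.

The protocol has at most $n$ rounds in total, so $n_r\le n/r$. Hence $2^{-\Lambda}+n_r/n\le2\Lambda/\sigma$.

Choose $n\alpha=\min\{n/2,\ T_r/(864\Lambda)\}$. This satisfies (13), and $(n\alpha/H)^2\le\sigma/(864^2\Lambda)$. Part 1 of Lemma A.4 gives
$$\mathbb E_z\mathrm{KL}(Q_z\|Q_0)\le84k/864^2\le\kappa/8.$$
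Finally, $T_r/\Lambda\ge\frac12H\sqrt{\sigma/\Lambda}$, so Lemma A.3 gives the remaining term. ∎
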